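# Divergence of the weak dual greedy algorithm under every smooth renorming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a separable superreflexive Banach space on which, for every equivalent Gâteaux differentiable norm, the weak dual greedy algorithm has a divergent run for some dictionary and some weakness parameter. In particular the space has no equivalent norm with property $(\Gamma)$, which answers a question of Ganichev and Kalton. We also show that in every nonsuperreflexive space with a Gâteaux differentiable norm the algorithm has a divergent run for each weakness less than one, with the unit sphere as dictionary. Thus superreflexivity is necessary, but not sufficient, for the existence of an equivalent smooth norm in which the algorithm always converges.

**Contents**

1. Introduction
2. Nonsuperreflexive spaces
3. Over-relaxed chains
4. Equivalent norms
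5. A superreflexive example

References

## 1. Introduction

Let $X$ be a real Banach space whose norm is *smooth*, that is, Gâteaux differentiable away from the origin. For $x\ne0$ let $Jx$ be the unique functional of norm one with $\langle x,Jx\rangle=\|x\|$. A *dictionary* is a symmetric set $D$ of unit vectors with dense linear span. A *run* of the *weak dual greedy algorithm* (WDGA) with weakness $0<c<1$ is a sequence $x_n=x_{n-1}-t_nd_n$, with $d_n\in D$ and $t_n>0$, such that
$$\langle d_n,Jx_{n-1}\rangle\ge c\sup_{d\in D}\langle d,Jx_{n-1}\rangle,\qquad \|x_n\|=\min_{t\ge0}\|x_{n-1}-td_n\|.\tag{1.1}$$
The run stops if it reaches $0$, and it is *divergent* if $\inf\|x_n\|>0$. The algorithm *converges in $X$* if no dictionary and no weakness admit a divergent run.

Convergence in Hilbert space goes back to Jones [13]; see [7] and [18] for the Banach space theory. Ganichev and Kalton [9], [10] proved convergence in spaces with their property $(\Gamma)$. By [10], this property means that $f(x)=\|x\|^2$ is *tame*: for some constant $\gamma$ and all $x,y$,
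$$f(x+2y)+f(x-2y)-2f(x)\le\gamma\big(f(x+y)+f(x-y)-2f(x)\big).$$
They showed that $(\Gamma)$ implies superreflexivity and that every superreflexive Banach lattice can be renormed to have it. They asked whether every superreflexive space can be so renormed.

Behind this question lies another: which spaces can be renormed so that the algorithm converges? For related algorithms there is little restriction. Every separable reflexive space has an equivalent norm in which the weak Chebyshev greedy algorithm converges [7]. If the line search in (1.1) is replaced by a suitable shorter step, the dual greedy algorithm converges in every uniformly smooth space ([18], Chapter 6). Since $(\Gamma)$ enters only as a sufficient condition, a negative answer to the question of Ganichev and Kalton would not by itself exclude a similar theorem for the WDGA.

Our main result excludes it. *There is a separable superreflexive space in which the WDGA fails to converge for every equivalent smooth norm* (Theorem 5.6). The dictionary and the weakness depend on the norm, and the weakness may be small. We also prove that *convergence of the WDGA in a smooth space implies superreflexivity* (Theorem 2.4).

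The main theorem has two parts. In Sections 3 and 4 we isolate a linear obstruction, namely the growth of products of operators $(1+\delta)E-\delta I$ with $E$ a conditional expectation, and turn it into a divergent run for an arbitrary equivalent smooth norm. The fixed point theorem of Giordano and Pestov [11] lets us treat the norm as if it were rearrangement invariant, and the run then proceeds mainly by rearrangements. In Section 5 we produce the obstruction in a superreflexive space. The decisive estimate is that the Chebyshev polynomial of degree $d$ has derivative $d^2$ at $1$.

The closest precedent for Section 5 is the work of Cheng and Wang [5], who embed expanders coarsely into a superreflexive space. They too use graphs of large girth, truncated flows towards a root, and an estimate for a change of root. Analytic families of such flows go back to Pytlik and Szwarc [16]. Our flows have variable weights and are measured in a non-Hilbertian norm, suggested by Bourgain's superreflexive lattice without UMD [2]. We glue the local norms with a logarithmic cutoff in the manner of Kalton and Peck [14].

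## 2. Nonsuperreflexive spaces

We begin with two lemmas which will be needed again in Section 4.

**Lemma 2.1.** *Let $(x_n)_{n\ge0}$ be unit vectors in a smooth space. Put*
$$\ell_n=1-\langle x_{n-1},Jx_n\rangle,\qquad u_n=x_{n-1}-(1-\ell_n)x_n .$$
*Suppose that $\ell_n<1$, $\sum\ell_n<\infty$ and $u_n\neq0$. If the vectors $d_n=u_n/\|u_n\|$ belong to $D$ and satisfy the inequality in (1.1), then there is a divergent run for $D$ with weakness $c$.*

**Proof.** Let $r_n=\prod_{j\le n}(1-\ell_j)$, so that $\inf r_n>0$ and $r_nx_n=r_{n-1}x_{n-1}-r_{n-1}u_n$. Since $\langle u_n,Jx_n\rangle=0$, the point $r_nx_n$ minimizes the norm on the line through it in the direction $u_n$. Thus $(r_nx_n)$ is a run. $\square$

**Lemma 2.2.** *Let $W$ be a smooth Banach space and $0<\varepsilon\le\lambda<1/2$. Suppose $x\in W$ and $g\in W^*$ satisfy $\|x\|,\|g\|\le1+\varepsilon$ and $\langle x,g\rangle\ge1-\varepsilon$. Then there is a unit vector $x'$ with $\|x-x'\|\le4\lambda$ and $\|g-Jx'\|\le5\varepsilon/\lambda$.*

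**Proof.** Normalizing $x$ and $g$ moves each by at most $2\varepsilon$ and leaves their pairing at least $1-3\varepsilon$. The Brøndsted–Rockafellar theorem [3] then gives a point within $\lambda$ of $x/\|x\|$ whose norming functional is within $3\varepsilon/\lambda$ of $g/\|g\|$. Normalize this point. $\square$

For a finite sequence $a=(a_0,\dots,a_m)$ in $B_X$ put
$$\Delta_i(a)=\operatorname{conv}\{a_l:l\le i\}-\operatorname{conv}\{a_l:l>i\},\qquad \Delta(a)=\bigcup_{i<m}\Delta_i(a).$$
If $b$ is a convex block sequence of $a$, then $\Delta(b)\subset\Delta(a)$. Call $a$ a *James sequence* if $\|v\|\ge1/2$ on $\Delta(a)$. By James's theorem [12], a nonsuperreflexive space contains arbitrarily long James sequences. The next lemma is a version of a construction of Brunel and Sucheston [4].

**Lemma 2.3.** *Given $m\ge2$, $r$ and $\varepsilon>0$, there is $M$ with the following property. If $F_1,\dots,F_r$ are convex $1$-Lipschitz functions on $X$, then every sequence of $M$ terms in $B_X$ has a convex block sequence $b$ of $m$ terms such that each $F_i$ oscillates by at most $\varepsilon$ on $\Delta(b)$.*

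**Proof.** By iteration it suffices to treat one function $F$. Suppose a sequence $a$ has no such block sequence, and let $s=\sup_{\Delta(a)}F$. We claim that for any $L$, if $a$ is long enough in terms of $L,m,\varepsilon$, it has a convex block sequence $b$ of $L$ terms with $\sup_{\Delta(b)}F\le s-\varepsilon/2$. Since $F$ oscillates by at most $4$ on $2B_X$, this cannot be repeated more than $8/\varepsilon$ times, and the lemma follows.

For any $i_1<\dots<i_m$ there are $j<m$ and probability vectors $\lambda,\mu$ with
$$F\Big(\sum_{p\le j}\lambda_pa_{i_p}-\sum_{q\le m-j}\mu_qa_{i_{j+q}}\Big)\le s-\varepsilon/2.\tag{2.1}$$
We may take $(j,\lambda,\mu)$ from a finite set depending only on $m$ and $\varepsilon$. By Ramsey's theorem one triple serves for all choices from some subsequence of $Lm^2$ terms. Index $Lj(m-j)$ of these terms lexicographically as $a_{l,p,q}$, and put $b_l=\sum_{p,q}\lambda_p\mu_qa_{l,p,q}$. For $l<l'$, the vector $b_l-b_{l'}$ is a convex combination of the vectors $\sum_p\lambda_pa_{l,p,q'}-\sum_q\mu_qa_{l',p',q}$, to which (2.1) applies. The claim follows by convexity. $\square$

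**Theorem 2.4.** *Let $X$ be a smooth Banach space which is not superreflexive, and let $D$ be its unit sphere. For every $0<c<1$ the WDGA has a divergent run.*

**Proof.** Put $L_k=2^k$ and $\varepsilon_k=16^{-k}$. We first find James sequences $a^k=(a^k_0,\dots,a^k_{2L_k})$ such that, for both signs and all $\tau\in[0,1]$,
$$\|(1-\tau)v\pm\tau w\|\ \text{ oscillates by at most }\varepsilon_k\text{ on }\Delta(a^k)\times\Delta(a^{k+1}).\tag{2.2}$$

Work in a separable subspace $X_0$ containing arbitrarily long James sequences. Lemma 2.3 and a diagonal argument give James sequences $w^r$, with lengths tending to infinity, and a function $\Theta$ on $X_0\times[-1,1]$ such that
$$\sup_{w\in\Delta(w^r)}\big|\|v+\tau w\|-\Theta(v,\tau)\big|\to0$$
uniformly on compact sets. The function $\Theta$ is convex and $1$-Lipschitz in $v$, and $2$-Lipschitz in $\tau$. Given $a^{k-1}$, take $r$ so large that this error is at most $\varepsilon_{k-1}/3$ for $v\in[0,1]\Delta(a^{k-1})$ and all $\tau$. For large $r$, Lemma 2.3 applied to a finite net of values of $\tau$ gives a block sequence $a^k$ of $w^r$ such that each function $\Theta((1-|\tau|)v,\tau)$ oscillates by at most $\varepsilon_k/3$ on $\Delta(a^k)$. This proves (2.2).

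Put $v_i^k=a_i^k-a^k_{2L_k}$ and $\rho_k(\tau)=\|(1-\tau)v_0^k+\tau v_0^{k+1}\|$. By changing the signs of the sequences in turn, we may assume that the normalizations $v,w$ of $v_0^k,v_0^{k+1}$ satisfy $\|v+w\|\ge1$. Then $\|sv+tw\|\ge\frac12\max(s,t)$ for $s,t\ge0$. Hence $\rho_k\ge1/8$. Also $\rho_k$ is convex and $4$-Lipschitz, and $\rho_k(1)=\rho_{k+1}(0)$.

Enumerate the pairs $(k,j)$, $k\ge2$, $0\le j<L_k$, lexicographically by $n$. With $\tau_j=j/L_k$ and $i=L_{k-1}+j$, set
$$y_n=(1-\tau_j)v_i^k+\tau_jv_j^{k+1},\qquad s_n=\rho_k(\tau_j),$$
$$C_n=(1-\tau_j)\Delta_i(a^k)+\tau_j\Delta_j(a^{k+1}).$$
The convex set $C_n$ contains $y_n$, and on it the norm is within $\varepsilon_k$ of $s_n$. Choose $g_n$ of norm one with $g_n\ge s_n-\varepsilon_k$ on $C_n$.

For $j\ge1$, the affine function $h(\tau)=\langle(1-\tau)v^k_{i-1}+\tau v^{k+1}_{j-1},g_n\rangle$ satisfies $h\le\rho_k+\varepsilon_k$ and $h(\tau_j)\ge\rho_k(\tau_j)-\varepsilon_k$. Since $h(\tau_{j-1})=2h(\tau_j)-h(\tau_{j+1})$,
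$$s_{n-1}-\langle y_{n-1},g_n\rangle\le\rho_k(\tau_{j-1})-2\rho_k(\tau_j)+\rho_k(\tau_{j+1})+3\varepsilon_k.$$
The sum over $j$ is $O(2^{-k})$. For $j=0$ the left side is also at most $O(2^{-k})$, because $y_{n-1}$ is within $4/L_{k-1}$ of $v^k_{i-1}\in C_n$.

Lemma 2.2 gives unit vectors $x_n$ with $\|x_n-y_n/s_n\|+\|Jx_n-g_n\|=O(4^{-k})$. Thus $\sum\ell_n<\infty$ in the notation of Lemma 2.1. Moreover $y_n-y_{n+1}$ is within $4/L_k$ of
$$(1-\tau_j)(a_i^k-a_{i+1}^k)+\tau_j(a_j^{k+1}-a_{j+1}^{k+1})\in C_n.$$
Hence $\|x_n-x_{n+1}\|$ and $\langle x_n-x_{n+1},Jx_n\rangle$ both tend to $1$, and so does $\langle d_{n+1},Jx_n\rangle$. Lemma 2.1 applies to a tail of the sequence. $\square$

## 3. Over-relaxed chains

Let $0<\delta<1$. A *$\delta$-chain* of length $N$ in a Banach space $Z$ is a sequence $u_0\ne0,u_1,\dots,u_N$ of $Z$-valued functions on a finite probability space such that
$$u_j=(1+\delta)E_ju_{j-1}-\delta u_{j-1}$$
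for some conditional expectations $E_j$, which need not commute. Its *gain* is $\|u_N\|_2/\|u_0\|_2$. Points of finite probability spaces are always assumed to have positive mass.

**Remark.** If $f$ is tame with constant $\gamma$ and $\delta\le2\gamma^{-3}$, Lemma 2.1 of [10] shows that $\mathbb Ef(u_j)\le\mathbb Ef(u_{j-1})$. So a large gain witnesses a failure of tameness.

We call a sequence $(Z_k)$ of finite-dimensional spaces *unstable* if $Z_k$ contains a $\delta_k$-chain of length $N_k$ and gain $G_k$, where
$$\sum\delta_k<\infty,\qquad \log N_k=o(k),\qquad G_k\to\infty.\tag{3.1}$$

Recall that a set of pairs in $Z\times Z^*$ is *cyclically monotone* if $\sum_i\langle z_{i+1}-z_i,z_i^*\rangle\le0$ for every cycle $(z_i,z_i^*)$ in it. By Rockafellar's theorem [17], a finite set of this kind lies in the graph of the subdifferential of a real-valued convex function.

**Proposition 3.1.** *Let $(Z_k)$ be unstable. For large $k$ there are a finite probability space $(\Sigma_k,\mu_k)$, a measure-preserving involution $s\mapsto-s$ without fixed points, and an odd map $y=y_k:\Sigma_k\to Z_k$ with $1/4\le\|y\|_2\le1$, having the following property.*

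*Let $K\ge1$, and let $k$ be large in terms of $K$. Suppose $\gamma:\Sigma_k\to Z_k^*$ is odd, $\|\gamma\|_2\le K$, $\mathbb E\langle y,\gamma\rangle\ge1/K$, and the pairs $(y(s),\gamma(s))$ form a cyclically monotone set. Then there are an odd measure-preserving permutation $Q$ of $\Sigma_k$ and $\beta\ge(6KkN_k)^{-1}$ such that the numbers*
$$a(r)=\mathbb E\langle y-y\circ Q,\gamma\circ Q^r\rangle,\qquad r\in\mathbb Z,$$
*satisfy*
$$|a(r)|\le\beta,\qquad a(0)\ge\beta/2,\qquad |a(1)|\le5\delta_k\beta.\tag{3.2}$$

**Proof.** Stop the chain at a term of largest norm and rescale it. We obtain $u_0,\dots,u_N$ on a space $(\Theta,P)$, with $N\le N_k$, $\|u_j\|_2\le\|u_N\|_2=1$ and $\|u_0\|_2\le1/G_k$. Write $\delta=\delta_k$ and $L=\lceil1/\delta\rceil$. Take the disjoint union of three parts:

- a copy of $\Theta$ of mass $1/2$, on which $y=u_N/2$;
- a copy of $\Theta$ of mass $1/2-1/k$, on which $y=u_0$;
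- the product $\{1,\dots,N\}\times\Theta\times\{0,\dots,L\}$, of mass $1/k$ and uniform in $j$ and $i$, on which
$$y(j,\theta,i)=u_j(\theta)+\frac i{2L}\big(u_{j-1}(\theta)-u_j(\theta)\big).$$

Let $\Sigma_k$ be the product of this union with $\{\pm1\}$, and extend $y$ to be odd.

Given $\gamma$, choose a convex $\varphi$ with $\gamma(s)\in\partial\varphi(y(s))$. By symmetrizing we may assume that $\varphi$ is even and $\varphi(0)=0$, so $\varphi\ge0$. On the first part $\varphi(u_N)\ge\langle y,\gamma\rangle$, and on the second $\varphi(u_0)\le\langle y,\gamma\rangle$. By the Cauchy–Schwarz inequality, the second and third parts each contribute $o(1)$ to $\mathbb E\langle y,\gamma\rangle$. Thus, for large $k$,
$$\mathbb E\varphi(u_N)-\mathbb E\varphi(u_0)\ge1/K.$$

Fix $(j,\theta)$. Put $v=u_{j-1}-u_j$ and $z=E_ju_{j-1}$, so that $z=u_j+s_0v$ with $s_0=\delta/(1+\delta)$. Choose $z^*\in\partial\varphi(z)$ as a function of $z$, and let
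$$\psi(s)=\varphi(u_j+sv)-\varphi(z)-(s-s_0)\langle v,z^*\rangle .$$
This function is convex, nonnegative, and zero at $s_0$. Since $E_jv=0$ and $z^*$ is $E_j$-measurable,
$$\sum_j\mathbb E\big(\psi(0)-\psi(1)\big)\ge1/K.\tag{3.3}$$

Call $(j,\theta)$ *good* if $\psi(0)>\psi(1)$. The numbers $p_i=\langle v,\gamma(j,\theta,i)-z^*\rangle$ lie in $\partial\psi(i/2L)$, so they increase with $i$. Put $\kappa=p_L-p_0$. We have $p_L\ge0$ and $p_0\le-\psi(0)/s_0$. For a good pair, therefore,
$$p_L/2\le\psi(1)<\psi(0)\le\delta\kappa.\tag{3.4}$$

On good pairs, with either sign, let $Q$ send $i$ to $i-1$ modulo $L+1$. Let it fix all other points. Then $a(r)$ is the sum over good pairs, with weights $P(\theta)/(kN(L+1))$, of
$$A(r)=\frac12\Big(\frac1L\sum_{i=1}^Lp_{i-r}-p_{-r}\Big),$$
where indices are read modulo $L+1$. Clearly $|A(r)|\le\kappa/2$ and $A(0)-A(1)\ge\kappa/2$. Since $\frac1{2L}\sum_{i\ge1}p_i\ge\psi(1/2)-\psi(0)$, (3.4) gives
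$$0\le-A(1)=\frac{p_L}2+\frac\kappa{2L}-\frac1{2L}\sum_{i=1}^Lp_i\le\frac52\delta\kappa .$$
Let $\beta$ be the weighted sum of the numbers $\kappa/2$. Then (3.2) holds once $\delta\le1/10$. The lower bound for $\beta$ follows from (3.3), (3.4) and $(L+1)\delta\le3$. $\square$

## 4. Equivalent norms

In this section $(Z_k)$ is unstable. Give $\Omega=[0,1]\times[-1,1]^{\mathbb N}$ the product of the normalized Lebesgue measures. Write $\omega_0,\omega_1,\dots$ for its coordinates, and let $\iota$ change the signs of $\omega_1,\omega_2,\dots$. A function $f$ on $\Omega$ is *odd* if $f\circ\iota=-f$. Put
$$R_k=L_2(\Omega;Z_k),\qquad X=\Big(\sum R_k\Big)_{\ell_2},$$
and denote this norm and its dual by $|\cdot|$.

Fix a smooth norm with $K^{-1}|x|\le\|x\|\le K|x|$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $K$. We consider only $k\ge k_0$, with $k_0$ sufficiently large.

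Let $\mathbb G_k$ be the group of measure-preserving automorphisms of $\Omega$, acting on $X$ by rearranging the $k$th component. Let $\mathcal N$ be the set of seminorms on $X$ bounded by $K|\cdot|$. It is compact under pointwise convergence, and this convergence is uniform on compact subsets of $X$.

**Lemma 4.1.** *There is a net $(T_\alpha)$ in $\mathbb G_k$ such that, for every $\nu\in\mathcal N$, the limit $p_k\nu=\lim\nu\circ T_\alpha$ exists and is $\mathbb G_k$-invariant. Moreover $T_\alpha y\to0$ weakly for every simple $y\in R_k$ of mean zero.*

**Proof.** The theorem of Giordano and Pestov [11] states that every continuous action of $\mathbb G_k$, with its weak topology, on a compact Hausdorff space has a fixed point. The action on $X$ is strongly continuous, so the induced action on $\mathcal N$ and the diagonal action on $\mathcal N^{\mathcal N}$ are continuous. Let $p_k$ be a fixed point in the orbit closure of the identity map of $\mathcal N$.

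If $\|g\|\le1$, then $p_k$ takes the seminorm $|\langle\cdot,g\rangle|$ to $|\langle\cdot,g'\rangle|$, where $g'$ is a weak\* cluster point of $g\circ T_\alpha$. This seminorm is constant on the rearrangements of $y$. These include a sequence of independent copies, which is weakly null. Hence $\langle y,g'\rangle=0$. $\square$

The groups $\mathbb G_k$ commute, so $p_kp_{k+1}\nu$ is invariant under both $\mathbb G_k$ and $\mathbb G_{k+1}$. Let $\Phi_k$ be the restriction of $p_kp_{k+1}\|\cdot\|$ to $R_k\oplus R_{k+1}$. Both $\Phi_k$ and $\Phi_{k+1}$ agree with $p_{k+1}\|\cdot\|$ on $R_{k+1}$.

A *state* is a pair of odd maps $\xi:\Omega\to\Sigma_k$ and $\xi':\Omega\to\Sigma_{k+1}$ with laws $\mu_k$ and $\mu_{k+1}$. The function
$$\rho_k(\tau)=\Phi_k\big((1-\tau)y_k(\xi)+\tau y_{k+1}(\xi')\big),\qquad0\le\tau\le1,$$
does not depend on the state. It is convex and $C$-Lipschitz, it lies between $1/C$ and $C$, and $\rho_k(1)=\rho_{k+1}(0)$. Put
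$$x(\tau;\xi,\xi')=\rho_k(\tau)^{-1}\big((1-\tau)y_k(\xi)+\tau y_{k+1}(\xi')\big).$$

**Lemma 4.2.** *For $0<\tau<1$ there are odd maps $\gamma:\Sigma_k\to Z_k^*$ and $\gamma':\Sigma_{k+1}\to Z_{k+1}^*$ such that, for every state, $\gamma(\xi)+\gamma'(\xi')$ is a norming functional of $x(\tau;\xi,\xi')$ for $\Phi_k$. The sets $\{(y_k(s),\gamma(s))\}$ and $\{(y_{k+1}(s),\gamma'(s))\}$ are cyclically monotone.*

**Proof.** Fix a state, and fix Euclidean structures on $Z_k^*$ and $Z_{k+1}^*$. Among the norming functionals there is a unique one of least Hilbert norm. It is fixed by all automorphisms preserving $\xi$ and $\xi'$, and by $g\mapsto-g\circ\iota$. So it has the stated form, and invariance gives the assertion for every state.

Given distinct $s_1,\dots,s_l\in\Sigma_k$, choose subsets of the sets $\{\xi=s_i\}$ with equal positive measure, and permute the values of $\xi$ cyclically on them. This preserves the $\Phi_k$-norm of $x(\tau;\xi,\xi')$, so it cannot increase the pairing with the original functional. This is the required inequality for the cycle $(s_i)$. The argument for $\gamma'$ is the same. $\square$

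We next construct a model of the divergent run.

**Proposition 4.3.** *There is a sequence $(x_n,g_n)_{n\ge0}$ in $X\times X^*$, divided into consecutive finite stages $k=k_0,k_0+1,\dots$, with the following properties. For $n$ in stage $k$ write $\sigma=\sigma_k=2^{-k}$ and, if $n\ge1$, $w_n=x_{n-1}-x_n$ and $t_n=|w_n|$.*

(i) *$x_n$ and $w_n$ are odd simple functions in $R_k\oplus R_{k+1}$, and $w_n\in R_k$ if $n$ begins its stage. The functional $g_n$ vanishes on the other summands, $g_n\le\Phi_k$, $\Phi_k(x_n)=1$, and $\langle x_n,g_n\rangle\ge1-C\sigma^{7/2}$.*

(ii) *$\sigma^{9/8}\le t_n\le\sigma^{7/8}$ and $\sum_{\text{stage }k}\sigma t_n\le C$.*

(iii) *$\langle w_n,g_{n-1}\rangle\ge\sigma t_n/C$, and $|\langle w_n,g_m\rangle|\le C\sigma t_n$ for all $m$.*

(iv) *$\sum_{\text{stage }k}|\langle w_n,g_n\rangle|\le C(\delta_k+\delta_{k+1}+\sigma^{1/8})$.*

**Proof.** During stage $k$ we take $x_n=x(\tau;\xi,\xi')$, where $\tau$ increases from $0$ to $1$ and the state varies. The final $\xi'$ of a stage is the initial $\xi$ of the next. All other initial values are *fresh*: they are odd functions, with the required law, of a coordinate $\omega_i$, $i\ge1$, not used before. Conditionally on $\omega_0$, the laws of $\xi$ and $\xi'$ will always be $\mu_k$ and $\mu_{k+1}$.

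*The intervals.* Divide $[0,1]$ into at most $C\sigma^{-7/4}$ intervals $I$ of length at most $\sigma^{7/4}$, in the interior of each of which the slope of $\rho_k$ varies by at most $\sigma^{7/4}$. For each $I$ take $\gamma,\gamma'$ from Lemma 4.2 at its midpoint. The affine function $(1-\tau)\mathbb E\langle y_k,\gamma\rangle+\tau\mathbb E\langle y_{k+1},\gamma'\rangle$ supports $\rho_k$ there. Hence
$$1-C\sigma^{7/2}\le\langle x(\tau;\xi,\xi'),\gamma(\xi)+\gamma'(\xi')\rangle\le1,\qquad\tau\in\bar I.\tag{4.1}$$

One of the two terms of the affine function is at least $1/C$ at the midpoint. We describe the case where it is the first; otherwise interchange the two components. Then $1-\tau\ge1/C$ on $I$, and Proposition 3.1 supplies $Q$ and $\beta$ for $\gamma$. Put
$$b=\|y_k-y_k\circ Q\|_2,\qquad\alpha=(\sigma b/\beta)^2,\qquad t=\sqrt\alpha\,b,$$
so that $\alpha\beta=\sigma t$. By (3.2), $\beta/(2K)\le b\le2$. So (3.1) gives $\alpha=\sigma^{2+o(1)}$ and $t=\sigma^{1+o(1)}$, uniformly in $I$.

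*The moves.* A *refresh* replaces $\xi$ and $\xi'$ by fresh values on a set $\{\omega_0\in A\}$, where $A$ is an interval of length $\sigma^2$, and leaves $\tau$ unchanged. A *sweep* consists of $\lceil\sigma^{-1/8}\rceil$ refreshes on consecutive intervals starting from $0$. These intervals cover $[0,\alpha]$. A *turn* replaces $\xi$ by $Q\xi$ on $\{\omega_0\le\alpha\}$ and increases $\tau$ by $|I|/M$, where $M=\lceil\sigma^{7/4}/(\sigma t)\rceil$.

The *episode* for $I$ consists of a sweep, then $M$ turns, then another sweep. After each of its moves we put $g_n=\gamma(\xi)+\gamma'(\xi')$, using the maps belonging to $I$. Stage $k$ consists of its episodes in order. For $g_0$ we use the maps of the first episode. Now (i) follows from (4.1).

*Estimates for a refresh.* Odd functions have mean zero, so
$$\langle w_n,g_{n-1}\rangle=\sigma^2\langle x_{n-1},g_{n-1}\rangle,\qquad\langle w_n,g_n\rangle=-\sigma^2\langle x_n,g_n\rangle .$$
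This holds also at the start of an episode or a stage. The vector $w_n$ is supported on $\{\omega_0\in A\}$, and the restriction of any $x_m$ or $g_m$ to this set has norm at most $C\sigma$. It follows that $\sigma/C\le t_n\le C\sigma$ and that (iii) holds. There are at most $C\sigma^{-15/8}$ refreshes in the stage, so they contribute at most $C\sigma^{1/8}$ to the sums in (ii) and (iv).

*Estimates for a turn.* Write $w_n=\theta v+w'$, where
$$v=(y_k(\xi)-y_k(Q\xi))1_{\{\omega_0\le\alpha\}},\qquad\theta=(1-\tau)/\rho_k(\tau)$$
are evaluated before the move, and $w'$ accounts for the change of $\tau$ at the new state. Then $|v|=t$, $1/C\le\theta\le C$ and $|w'|\le C\sigma t$. So $t_n$ is comparable to $t$. Since $M\sigma t\le2\sigma^{7/4}$, we obtain (ii).

By (4.1), $\langle w',g_n\rangle=O(\sigma^{7/2})$. Also $|g_n-g_{n-1}|\le C\sqrt\alpha$. Therefore
$$\langle w_n,g_n\rangle=\theta\alpha a(1)+O(\sigma^{7/2}),\qquad\langle w_n,g_{n-1}\rangle=\theta\alpha a(0)+o(\sigma t).$$
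With (3.2), this proves (iv) and the first part of (iii).

Finally fix $m$ and condition on a value $\omega_0\le\alpha$. If $m$ lies in another episode, the two sweeps make the $k$th component of $g_m$ independent of $v$, so the conditional pairing is zero. If $m$ lies in the same episode, that component is either independent of $v$ or equal to $\gamma(Q^r\xi)$ for some $r$. Hence $|\langle v,g_m\rangle|\le\alpha\beta=\sigma t$, which completes (iii). $\square$

**Theorem 4.4.** *Let $(Z_k)$ be unstable. For every equivalent smooth norm on $X=(\sum L_2(Z_k))_{\ell_2}$ there are a countable dictionary and a weakness $0<c<1$ for which the WDGA has a divergent run.*

**Proof.** We transfer the model to the given norm by an isometry $T=\prod T_k$ of $(X,|\cdot|)$, where $T_k\in\mathbb G_k$ and $T_k=I$ for $k<k_0$.

Let $E_k\subset R_k$ be the finite-dimensional span of the $k$th components of the $x_n$. Choose a dense sequence $(z_j)$ in $X$ with $z_j\in\sum_{i<j}R_i$. Once $T_1,\dots,T_{k-1}$ are known, define
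$$V_k=\sum_{j<k}E_j+\operatorname{span}\{T^{-1}z_j:j\le k\},\qquad W_k=V_k\oplus E_k\oplus E_{k+1},$$
$$\nu_k(x)=\|T_1\cdots T_{k-1}x\|,\qquad\Psi_k=p_kp_{k+1}\nu_k.$$
The norm $\Psi_k$ agrees with $\Phi_k$ on $R_k\oplus R_{k+1}$. For $v\in V_k$ and $y\in E_k\oplus E_{k+1}$, oddness and invariance give $\Psi_k(v+y)=\Psi_k(v-y)$, whence $\Psi_k(v+y)\ge\Phi_k(y)$. Thus every $g_n$ of stage $k$ has norm at most one on $(W_k,\Psi_k)$.

*Choice of $T$.* We choose $T_k$ far enough along the net of Lemma 4.1 that:

(a) $(p_{k+1}\nu_k)\circ T_k$ is within a factor $1+\sigma_k^4$ of $\Psi_k$ on $W_k$;

(b) if $k>k_0$, $\nu_{k-1}\circ T_k$ is within a factor $1+\sigma_k^4$ of $p_k\nu_{k-1}$ on $T_{k-1}W_{k-1}$;

(c) $|\langle T_ky,\tilde g_n\rangle|\le\sigma_k|y|$ for $y\in E_k$ and all $n$ in stages up to $k-2$.

The functionals $\tilde g_n$ of stage $k$ are defined as soon as $T_{k+1}$ has been chosen, as follows. By (a) for $k$ and (b) for $k+1$, we have $\|Tx\|=(1+O(\sigma_k^4))\Psi_k(x)$ on $W_k$. Apply Lemma 2.2 in $TW_k$ with $\varepsilon=C\sigma_k^{7/2}$ and $\lambda=\sigma_k^{9/4}$. We obtain unit vectors $\tilde x_n\in TW_k$ such that, with $\tilde g_n=J\tilde x_n\in X^*$,
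$$\|\tilde x_n-Tx_n\|\le C\sigma_k^{9/4},\qquad|\langle Tx,\tilde g_n\rangle-\langle x,g_n\rangle|\le C\sigma_k^{5/4}|x|\quad(x\in W_k).\tag{4.2}$$

*The losses.* Form $\ell_n,u_n,d_n$ from $(\tilde x_n)$ as in Lemma 2.1, and let $n$ be in stage $k$. By Proposition 4.3(ii), $\sigma^{9/4}\le\sigma^{9/8}t_n$. So (4.2) gives
$$\ell_n=\langle\tilde x_n-\tilde x_{n-1},\tilde g_n\rangle=-\langle w_n,g_n\rangle+O(\sigma^{9/8}t_n).$$
It follows from (ii)–(iv) that $\sum\ell_n<\infty$, that $\ell_n\le C\sigma t_n<1$, and that
$$\|u_n-Tw_n\|\le C\sigma t_n.\tag{4.3}$$
In particular $\|u_n\|$ is comparable to $t_n$. Since $\langle\tilde x_n,\tilde g_{n-1}\rangle\ge0$, we also have
$$\langle u_n,\tilde g_{n-1}\rangle\ge\langle\tilde x_{n-1}-\tilde x_n,\tilde g_{n-1}\rangle=\langle w_n,g_{n-1}\rangle+O(\sigma^{9/8}t_n).$$
At the beginning of a stage we use here that $w_n\in E_k\subset W_{k-1}$. Consequently
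$$\langle d_n,\tilde g_{n-1}\rangle\ge\sigma_k/C.\tag{4.4}$$

*The other correlations.* We claim that
$$|\langle d_m,\tilde g_n\rangle|\le C\sigma_k\qquad\text{for all }m\text{ and all }n\text{ in stage }k.\tag{4.5}$$
Let $m$ be in stage $j$. If $j\le k-2$, then $d_m\in TW_j\subset TV_k$. Since $g_n$ vanishes on $V_k$, (4.2) applies. If $j\ge k-1$, apply (4.2) to the components of $w_m$ in $E_i$ with $i\le k+1$, and apply (c) to the others. With (4.3) and (iii), this gives
$$\langle u_m,\tilde g_n\rangle=\langle w_m,g_n\rangle+O(\sigma_kt_m)=O(\sigma_kt_m),$$
which proves (4.5).

*The dictionary.* As $z_j\in TV_k$ for $k\ge j$, (4.2) allows us to choose $\eta_j>0$ with $\eta_j\|z_j\|\le1/2$ and $\eta_j|\langle z_j,\tilde g_n\rangle|\le\sigma_k$ for every $k$ and every $n$ in stage $k$. Let $D$ consist of the vectors $\pm d_n$ and the normalizations of $\pm(d_1+\eta_jz_j)$. This is a dictionary, and all its elements obey a bound of the form (4.5). By (4.4), Lemma 2.1 applies with $c=1/C$. $\square$

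## 5. A superreflexive example

From now on $p=4/3$ and $C$ denotes an absolute constant. We call a seminorm *Clarkson* if
$$\big(\|x+y\|^4+\|x-y\|^4\big)^{1/4}\le2^{1/4}\big(\|x\|^p+\|y\|^p\big)^{1/p}.$$
This property passes to subspaces and quotients and, by Minkowski's inequality, to $\ell_p$-sums and $L_p$-spaces. Clarkson norms have a common modulus of uniform convexity. If $Y_1$ is a Hilbert space, the complex interpolation space $[Y_0,Y_1]_{1/2}$ is Clarkson, as one sees by interpolating the map $(x,y)\mapsto(x+y,x-y)$. We refer to [1] for complex interpolation.

Fix $0<\delta<1$ and an integer $d\ge1$.

**Lemma 5.1.** *There are a finite set $B$ and real matrices $S,H$ indexed by $B$ such that:*

(i) *$S$ is a product of $r=d^26^d$ operators $(1+\delta)E-\delta I$, where each $E$ is a conditional expectation for the uniform measure;*

(ii) *$|H(a,b)|\le1$, and $H(a,b)=\langle\alpha_a,\beta_b\rangle$ for vectors in a Euclidean space with $\|\alpha_a\|\le1$ and $\|\beta_b\|\le6^d$;*

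(iii) *$\Lambda=\sum_aS(b,a)H(a,b)$ is independent of $b$, and $\Lambda\ge\delta d^2$.*

**Proof.** Let $M=\lceil4/\delta\rceil$ and $B=\{1,\dots,M\}^r$. Define $S$ using the averages over each of the $r$ coordinates. The matrix acting on one coordinate has row sums $1$ and diagonal entry $x=(1+\delta)/M-\delta\in[-1,-\delta/2]$.

Let $f(a,b)$ be the proportion of coordinates at which $a$ and $b$ agree. Expanding the power shows that $\sum_aS(b,a)f(a,b)^j$ is the mean of $x^{\#\{i_1,\dots,i_j\}}$, where $i_1,\dots,i_j$ are independent uniform indices in $\{1,\dots,r\}$. This differs from $x^j$ by at most $j^2/r$.

Let $T_d$ be the Chebyshev polynomial, write $P(s)=T_d(1-2s)=\sum c_js^j$, and put $H=P(f)$. The coefficients alternate in sign, so $\sum|c_j|=T_d(3)\le6^d$. Hence
$$\Lambda\ge P(x)-1\ge T_d(1+\delta)-1\ge\delta d^2 .$$
Finally $|P|\le1$ on $[0,1]$, and $f(a,b)=\langle\zeta_a,\zeta_b\rangle$ for unit vectors $\zeta_a$. Take
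$$\alpha_a=\bigoplus_j(6^{-d}|c_j|)^{1/2}\zeta_a^{\otimes j},\qquad\beta_b=\bigoplus_j\operatorname{sgn}(c_j)(6^d|c_j|)^{1/2}\zeta_b^{\otimes j}.\qquad\square$$

Put $n=6^{d+1}$. Form a graph with vertices $v_1,\dots,v_n$ and $n+1$ layers of edges, each labelled by $B$. For $1\le j<n$, layer $j$ consists of parallel edges from $v_j$ to $v_{j+1}$. Layer $0$ consists of pendant edges at $v_1$, called *inputs*. Layer $n$ consists of pendant edges at $v_n$, called *outputs*. Let $\mathcal T$ be the universal covering tree, with an infinite ray attached to the free end of each output. Distances between edges are measured between midpoints.

At a vertex $v$ over $v_j$, assign to each edge $a$ of layer $j-1$ the vector $\alpha_{v,a}$ belonging to its label, and to each edge $b$ of layer $j$ the vector $\beta_{v,b}$ belonging to its label. All other $\alpha_{v,a}$ and $\beta_{v,b}$ are zero. For distinct edges meeting at $v$, put $H(a,b)=\langle\alpha_{v,a},\beta_{v,b}\rangle$.

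On complex functions on the edges of $\mathcal T$ define
$$\|y\|_{Y_0}=\inf\Big\{\sum\lambda_i:\ |y|\le\sum\lambda_i1_{P_i}\Big\},$$
where $\lambda_i\ge0$ and the $P_i$ are paths of at most $n$ edges, and
$$\|y\|_{Y_1}^2=\frac1n\sum_a|y(a)|^2+\frac1n\sum_v\Big\|\sum_{a\ni v}y(a)\alpha_{v,a}\Big\|^2 .$$
These norms are equivalent to those of $\ell_1$ and $\ell_2$. So $Y=[Y_0,Y_1]_{1/2}$ is $\ell_p$ with an equivalent Clarkson norm. If $y$ is supported on a finite or infinite path, then
$$n^{-1/2}\|y\|_2\le\|y\|_{Y_1}\le(5/n)^{1/2}\|y\|_2.\tag{5.1}$$

Let $\rho=1-4/n$, and let $U$ be the open $1/n$-neighbourhood of $[0,\rho]$ in $\mathbb C$. For $z\in U$, the number $\theta=|z|(1+1/n)$ satisfies
$$1-\theta\ge2/n,\qquad|1-z|+1/n\le3(1-\theta).\tag{5.2}$$
Let $\nu$ be the average of the normalized area measures on $U$ and on the disc $\{|z-\rho|<1/n\}$. Let $\mathcal A(Y)$ be the space of holomorphic functions in $L_p(\nu;Y)$, and let $\mathcal A_R(Y)$ consist of those vanishing to order at least $R$ at $0$. We omit $Y$ in the scalar case.

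The function $f_0(z)=n^{-1}\sum_{t=0}^{n-1}z^{n+t}$ has $\|f_0\|_{\mathcal A}\ge f_0(\rho)/2\ge1/C$. The closed subspaces $\mathcal A_R$ of the reflexive space $\mathcal A$ decrease to $\{0\}$. By weak compactness we can therefore fix $R$ with
$$\operatorname{dist}(f_0,\mathcal A_R)\ge\|f_0\|_{\mathcal A}/2\ge1/C.\tag{5.3}$$

Let $o$ be an end of $\mathcal T$. For an input $a$, let $a=a_0,a_1,\dots$ be the ray to $o$. Define $F_o(z)1_a$ to vanish off this ray and to take the value
$$z^t\prod_{i=1}^t\big(1+H(a_{i-1},a_i)/n\big)$$
at $a_t$. Extend $F_o(z)$ linearly to finitely supported real functions $x$ on the inputs, and put
$$q_o(x)=\operatorname{dist}\big(F_o(\cdot)x,\mathcal A_R(Y)\big).$$
This is a Clarkson seminorm. Splitting the ray into paths of $n$ edges and using (5.1) and (5.2) gives the first of the estimates
$$q_o(1_a)\le C,\qquad q_o(x)\le A\|x\|_p,\tag{5.4}$$
where $A=A(\delta,d)\ge1$. The second follows on replacing $F_ox$ by its Taylor polynomial of degree $R-1$, since $\mathcal T$ has bounded degree.

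For an output $b$ define
$$x_b=\sum\prod_{j=1}^nS(a_j,a_{j-1})\,1_{a_0},$$
where the sum is over paths $a_0,\dots,a_n=b$ with $a_j$ in layer $j$, and $S$ is evaluated at the labels. Let $o(b)$ be the end of the ray attached to $b$. Since $S$ has row sums $1$, summing successively over $a_0,a_1,\dots$ shows that $F_{o(b)}(z)x_b$ equals $z^{n+t}(1+\Lambda/n)^n$ at distance $t$ from $b$ along this ray. Averaging over $0\le t<n$ is a functional of norm at most one on $Y_0$ and $Y_1$, hence on $Y$. So (5.3) gives
$$q_{o(b)}(x_b)\ge\delta d^2/C.\tag{5.5}$$

**Lemma 5.2.** *For any two ends, $q_{o'}\le Cq_o$.*

**Proof.** Let $(e_i)_{i\in\mathbb Z}$ be the line from $o'$ to $o$. Call the other edges at the common vertex of $e_{i-1}$ and $e_i$ the *legs at $i$*. The functions $y=F_o(z)x$ and $y'=F_{o'}(z)x$ agree off the line. Put $y_i=y(e_i)$, $y_i'=y'(e_i)$, and
$$\lambda_i=z\big(1+H(e_{i-1},e_i)/n\big),\qquad\mu_i=z\big(1+H(e_i,e_{i-1})/n\big).$$
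With sums taken over the legs at $i$,
$$y_i-\lambda_iy_{i-1}=z\sum\big(1+H(a,e_i)/n\big)y(a),$$
$$y'_{i-1}-\mu_iy'_i=z\sum\big(1+H(a,e_{i-1})/n\big)y(a).$$
Thus $s_i=y_i+y_i'$ satisfies
$$s_{i-1}-\mu_is_i=\big[(1-\mu_i)y_i+(1-\lambda_i)y_{i-1}\big]+\frac zn\,h_i,$$
where $h_i=\sum\big(H(a,e_{i-1})-H(a,e_i)\big)y(a)$.

Since $|\mu_i|\le\theta<1$, we can solve for the bounded sequence $s$ by a geometric series. This gives
$$y'=y-2y1_{\rm line}+L_1(z)y+L_2(z)y.\tag{5.6}$$
The linear operators $L_1,L_2$ correspond to the two terms on the right of the recursion. They make sense for arbitrary $y\in\ell_2$, depend holomorphically on $z$, and take values supported on the line. By (5.2),
$$|(L_1y)_i|\le3(1-\theta)\sum_{t\ge0}\theta^t\big(|y_{i+t}|+|y_{i+t+1}|\big),\qquad|(L_2y)_i|\le\frac1n\sum_{t\ge0}\theta^t|h_{i+t+1}|.$$

To estimate norms on $Y_0$, it suffices to take $|y|\le1_P$, where $P$ is a path of at most $n$ edges. Its intersection with the line is a path, so restriction to the line has norm at most $1$, and $L_1$ has norm at most $6$. Also $P$ contains at most two legs, so $\sum|h_i|\le4$. As $\theta^n\le e^{-2}$, we get $\|L_2\|_{Y_0\to Y_0}\le C/n$.

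On $Y_1$, restriction to the line and $L_1$ have norm at most $C$, by (5.1). The factorization of $H$ gives $\|h\|_2\le C6^d\sqrt n\,\|y\|_{Y_1}$, and hence $\|L_2\|_{Y_1\to Y_1}\le C6^d$.

By interpolation, $\|L_2\|_{Y\to Y}\le C(6^d/n)^{1/2}\le C$. So (5.6) defines a holomorphic family of operators of norm at most $C$ on $Y$. It preserves $\mathcal A_R(Y)$ and carries $F_ox$ to $F_{o'}x$. $\square$

**Lemma 5.3.** *There is $R'\ge2n$ such that, if the supports of $x_1,\dots,x_l$ are at mutual distance greater than $R'$, then*
$$C^{-1}\sum q_o(x_i)^p\le q_o\Big(\sum x_i\Big)^p\le C\sum q_o(x_i)^p.$$

**Proof.** Let $\kappa=2|B|$ be the maximal degree. Choose functions $0\le\chi_i\le1$ on the edges which equal $1$ within distance $R$ of the support of $x_i$, vanish beyond distance $R+\kappa$, and change by at most $1/\kappa$ between adjacent edges. For large $R'$, no vertex and no path of $n$ edges meets the supports of two of them.

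The maps $y\mapsto(\chi_iy)$ and $(y_i)\mapsto\sum\chi_iy_i$ are then contractions between $Y_0$ and $\ell_1(Y_0)$. They have norm at most $C$ between $Y_1$ and $\ell_2(Y_1)$, because
$$\Big\|\sum_{a\ni v}\chi_i(a)y(a)\alpha_{v,a}\Big\|\le\Big\|\sum_{a\ni v}y(a)\alpha_{v,a}\Big\|+\Big(\sum_{a\ni v}|y(a)|^2\Big)^{1/2}.$$
So they have norm at most $C$ between $Y$ and $\ell_p(Y)$. It remains to note that, modulo $\mathcal A_R(Y)$, the function $\chi_iF_ox_j$ equals $F_ox_i$ if $i=j$, and equals $0$ otherwise. $\square$

The next lemma passes from local seminorms to a norm.

**Lemma 5.4.** *Given $A\ge1$ and $m$, there is $s\ge m$ with the following property. Suppose each subset $I$ of a finite set $V$ with $|I|\le s$ carries a Clarkson seminorm $q_I\le A\|\cdot\|_p$ on $\mathbb R^I$. Suppose also that $q_I$ and $q_{I'}$ are $C_0$-equivalent on $\mathbb R^I$ whenever $I\subset I'$. Then there is a norm on $\mathbb R^V$ such that, with constants depending only on $C_0$:*

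(i) *it is equivalent to a Clarkson norm on each subspace of dimension at most $m$;*

(ii) *it is equivalent to $\|\cdot\|_p+q_I$ on $\mathbb R^I$ when $|I|\le m$.*

**Proof.** Let $l=\lceil(2+2A)^4\rceil$. We may assume $m>l$. Put $L=Am$, $s=\lceil(me^L)^p\rceil$ and
$$\psi(t)=\max\{0,\min(1,1+L^{-1}\log t)\},\qquad\psi(0)=0.$$
For $x\ne0$ define
$$\phi(x)=x\,\psi(|x|/\|x\|_p),\qquad q(x)=\|x\|_p+q_{\operatorname{supp}\phi(x)}(\phi(x)),$$
and put $q(0)=0$. Then $q$ is absolutely homogeneous and $\|x\|_p\le q(x)\le(1+A)\|x\|_p$.

Let $F$ be a subspace of dimension at most $m$, and let $w$ be the sum of the absolute values of an Auerbach basis of $(F,\|\cdot\|_p)$. Then $\|w\|_p\le m$, and $|x|\le w$ for unit vectors $x\in F$. The set $I=\{w>e^{-L}\}$ has at most $s$ points, and it supports both $\phi(x)$ and $x\psi(w)$. Moreover
$$|x\psi(w)-\phi(x)|\le L^{-1}|x|\log(w/|x|)\le w/L,$$
so $q_I(x\psi(w)-\phi(x))\le1$. Hence on $F$ the function $q$ is equivalent to the Clarkson norm
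$$\big(\|x\|_p^p+q_I(x\psi(w))^p\big)^{1/p}.$$
For $F=\mathbb R^I$ we may take $w=1_I$. Thus (i) and (ii) hold for $q$.

It remains to show that $q$ is bounded, in terms of $C_0$, on the convex hull of $\{q\le1\}$. We use Maurey's empirical method [15]. Write a point $x$ of this hull as the mean of a random vector in $\{q\le1\}$. Since $\ell_p$ has type $p$ with constant one, some average $x'$ of $l$ samples satisfies $\|x-x'\|_p\le2l^{-1/4}$. Then $q(x-x')\le1$. The samples and $x-x'$ span a space of dimension at most $m$, on which $q$ is equivalent to a norm. This bounds $q(x)$. The gauge of the hull is the required norm. $\square$

**Proposition 5.5.** *For $0<\delta<1$ and $d,m\ge1$ there is a finite-dimensional space $Z$ such that:*

(i) *every subspace of dimension at most $m$ is $C$-isomorphic to a Clarkson space;*

(ii) *$Z$ contains a $\delta$-chain of length at most $C^d$ and gain at least $\delta d^2/C$.*

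**Proof.** Increase $m$ so that $m\ge|B|^n$, and take $s$ from Lemma 5.4, with $A$ as in (5.4). Free groups are residually finite, so our original graph has finite connected covers of arbitrarily large girth. Choose one with girth greater than $4(sR'+2)$, and let $V$ be its set of inputs.

For $I\subset V$ with $|I|\le s$, divide $I$ into *clusters*, the classes of the equivalence relation generated by distance at most $R'$. Each cluster lifts isometrically to $\mathcal T$, uniquely up to a deck transformation. Fix such lifts and an end $o$. Let $q_I(x)$ be the $\ell_p$-sum, over the clusters, of $q_o$ applied to the lifted restrictions of $x$.

Deck transformations preserve labels and layers. So, by Lemma 5.2, changing the lifts changes $q_I$ by at most a factor $C$. If $I\subset I'$, the clusters of $I$ inside one cluster of $I'$ lift to sets at mutual distance greater than $R'$. Lemma 5.3 then shows that $q_I$ and $q_{I'}$ are $C$-equivalent on $\mathbb R^I$. Let $Z$ be the space given by Lemma 5.4. It satisfies (i).

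At each vertex over $v_j$, identify the edges of layers $j-1$ and $j$ which have the same label. This identifies every layer with $V$, to which we give the uniform probability. Start from $u_0(a)=1_a\in Z$. For $j=1,\dots,n$ in turn, apply $S$ simultaneously at all vertices over $v_j$. By Lemma 5.1(i), this is a $\delta$-chain of length $nr\le C^d$.

The final value of the chain at an output is supported on a single cluster of at most $|B|^n$ points, and it lifts to a vector $x_b$. By (5.5), Lemma 5.2 and Lemma 5.4(ii), its norm is at least $\delta d^2/C$. By (5.4), $\|u_0(a)\|\le C$. This proves (ii). $\square$

**Theorem 5.6.** *There is a separable superreflexive Banach space $X$ such that, for every equivalent smooth norm on $X$, the WDGA has a divergent run for some countable dictionary and some weakness $0<c<1$.*

**Proof.** Let $Z_k$ be given by Proposition 5.5 with
$$\delta=(k+1)^{-5/4},\qquad d=\lceil k^{3/4}\rceil,\qquad m=k.$$
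Then $\sum\delta_k<\infty$, $\log N_k=O(k^{3/4})$ and $G_k\ge k^{1/4}/C$. So $(Z_k)$ is unstable, and Theorem 4.4 applies to $X=L_2(\Omega;Z)$, where $Z=(\sum Z_k)_{\ell_2}$.

Suppose $Z$ is not superreflexive. Then for each $m$ its finite-codimensional subspace $(\sum_{k\ge m}Z_k)_{\ell_2}$ contains a James sequence of $m$ terms. The span of this sequence is $C$-isomorphic to a subspace of an $\ell_2$-sum of Clarkson spaces. By Day's theorem [6], such sums have a common modulus of uniform convexity. For $m=2^l$, the averages over dyadic blocks now give a dyadic tree of height $l$ in the unit ball of such a sum, with siblings at distance at least $1/(2C)$. Uniform convexity rules this out for large $l$.

Thus $Z$ is superreflexive, and it has an equivalent uniformly convex norm [8]. By [6], so does $L_2(\Omega;Z)$. $\square$

**Corollary 5.7.** *The superreflexive space of Theorem 5.6 has no equivalent norm with property $(\Gamma)$.*

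**Proof.** The WDGA would converge for such a norm, by Theorems 3.6 and 4.3 of [10]. $\square$

**Problem.** Is there a superreflexive space in which, for every equivalent smooth norm, divergence occurs for all $c<1$, as it does in Theorem 2.4?
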